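# Recovering Data Permutations Beyond the Linear Regime: How Much Do the Noise Eigenvectors Matter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard Gaussian vector of size $n$ is observed in additive Gaussian noise, and a decoder must name the permutation that sorts it. This paper asks to what extent the optimal probability of success $P_c$ is determined by the eigenvalues $\lambda_i$ of the noise covariance matrix. It is shown that, for every covariance matrix,
$$\log\frac1{P_c}=\frac12\sum_{i=1}^n\log\Big(1+\frac{n^2\lambda_i}{1+\lambda_i}\Big)+O(n),$$
and that no function of the spectrum achieves an error $o(n)$. The effect of the eigenvectors is then determined: up to absolute constant factors, $\log(1/P_c)$ equals the logarithm of the sum of the square roots of the principal minors of $n^2\Sigma$, where $\Sigma$ is the posterior covariance of the centered data. No assumption is made on the noise level, rank or condition number, and one linear decoder attains both estimates. Consequences include a necessary and sufficient condition for reliable recovery, and the best and worst eigenvectors, up to constants in the exponent, for each posterior spectrum.

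## I. Introduction

Often the only thing wanted from a noisy data set is its ranking. The noise may be correlated, either by accident or because it was designed to hide that ranking. Jeong, Dytso, Cardone and Poor [1] studied this problem for Gaussian data and Gaussian noise. They identified the *linear regime*, that is, the noise covariance matrices for which it is optimal to apply a linear map and sort. Membership in this regime constrains both the eigenvalues and the eigenvectors of the matrix.

Their theorem concerns the form of the optimal decoder. We ask the corresponding question about its performance: *if two noise covariance matrices have the same eigenvalues, how different can their probabilities of correct recovery be?*

### A. Related Work

Optimal ordering by linear predictors goes back to Portnoy [2] and Nomakuchi and Sakata [3]. Within the linear regime, [1] expresses the error probability through a $2n$-dimensional volume. It leaves open both impossibility results and the performance of linear decoding outside that regime.

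The closest subsequent work is by Jeong, Dytso and Cardone. In [4] they write the error probability of a linear decoder as an average of $n!$ Gaussian integrals. For isotropic noise and fixed $n$, they also find its low-noise and high-noise asymptotics. The extended version [5] adds bounds in $n$, which show at least exponential decay of the success probability at a fixed noise level. Approximate ranking under i.i.d. noise is studied in [6]. We know of no earlier matching bounds for the optimal decoder that hold uniformly over the dimension and the covariance matrix.

The quantity that governs our answer is the Wills functional [7] of a parallelotope. Mourtada has connected the Wills functional to universal coding [8] and to Gaussian small ball probabilities of symmetric convex sets [9]. Our converse concerns a maximum over $n!$ nonsymmetric cones, and most of its work lies in reducing this maximum to a small ball estimate. We also use a regularized form of Lewis weights [10], [11], and Gaussian scale mixtures in the manner of [12].

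### B. Contributions

1. We determine $\log(1/P_c)$ up to absolute constant factors for every $n$ and every noise covariance matrix. The answer can be evaluated within a factor of two by a convex program in $n$ variables.
2. We show that the spectrum determines $\log(1/P_c)$ within an additive $4n$, while this quantity ranges up to $\log n!$. The order of the error is optimal.
3. For each posterior spectrum, we find the smallest and largest exponents up to constants, with eigenvectors attaining them. A change of eigenvectors alone can move the limit of $P_c$ from one to zero.
4. We give necessary and sufficient conditions for $P_c\to1$ and for $P_c\to0$, and an explicit exponent for memoryless noise with unequal variances.

### C. Paper Organization

Section II sets up the problem, and Section III introduces the decoder and the functional. Section IV states and discusses the main results, which are proved in Section V. Section VI concludes. Auxiliary proofs are in the appendices.

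## II. Notation and Problem Formulation

**Notation.** Logarithms are natural, and $n\ge2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $f\asymp g$ if $cg\le f\le Cg$. The positive semidefinite order is $\preceq$. For $J\subseteq[1:n]$, $\Gamma_J$ is the principal submatrix of $\Gamma$ indexed by $J$, with $\det\Gamma_\varnothing=1$. The matrix $\Pi=I_n-\frac1n\mathbf 1\mathbf 1^T$ projects onto $\mathcal W=\{\mathbf x:\mathbf 1^T\mathbf x=0\}$. We use repeatedly that, for $\mathbf U\sim\mathcal N(\boldsymbol\mu,\Gamma)$,
$$\mathbb E\,e^{-\|\mathbf U\|^2/2}=\det(I_n+\Gamma)^{-1/2}\,e^{-\frac12\boldsymbol\mu^T(I_n+\Gamma)^{-1}\boldsymbol\mu}.\tag{1}$$

Let $\mathbf Y=\mathbf X+\mathbf N$, where $\mathbf X\sim\mathcal N(\mathbf 0,I_n)$ and $\mathbf N\sim\mathcal N(\mathbf 0,K)$ are independent. The matrix $K\succeq0$ is known and may be singular. A permutation $\pi$ corresponds to the hypothesis region $\mathcal H_\pi=\{\mathbf x:x_{\pi_1}\le\dots\le x_{\pi_n}\}$. The optimal decoder succeeds with probability
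$$P_c=\mathbb E\Big[\max_\pi\Pr(\mathbf X\in\mathcal H_\pi\mid\mathbf Y)\Big].$$

The centered vector $\mathbf G=\Pi\mathbf X$ is standard Gaussian on $\mathcal W$ and has the same ordering as $\mathbf X$. Given $\mathbf Y$, its law is $\mathcal N(\mathbf M,\Sigma)$, where
$$\mathbf M=\Pi(I_n+K)^{-1}\mathbf Y,\qquad \Sigma=\Pi K(I_n+K)^{-1}\Pi.$$
The covariance of $\mathbf M$ is $\Pi-\Sigma$, which is positive definite on $\mathcal W$. The matrix $\Sigma$ describes the projected ellipsoid of [1, Theorem 1], and the linear regime is the case $\Sigma=\gamma\Pi$.

## III. A Linear Decoder and a Noise Functional

Consider the decoder that sorts $(\Pi-\Sigma)^{-1/2}\mathbf M$, with the inverse taken on $\mathcal W$. Let $P_{\rm lin}$ be its probability of success. In the linear regime it coincides with the optimal decoder of [1].

For $0\preceq B\preceq\Pi/2$, let $\mathbf V\sim\mathcal N(\mathbf 0,\Pi-B)$ and $\mathbf Z\sim\mathcal N(\mathbf 0,B)$ be independent, and define
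$$Q(B)=\Pr(\mathbf V+\mathbf Z\text{ and }\mathbf V-\mathbf Z\text{ have the same ordering}).$$
The following proposition, proved in Appendix A, reduces our problem to estimating $Q$. It is a Gaussian analogue of the Barnum–Knill bound [13].

**Proposition 1.** *We have $P_c^2\le Q(\Sigma/2)\le P_{\rm lin}\le P_c$. Moreover, $Q(s\Sigma)$ is nonincreasing in $s\in[0,1/2]$.*

For $\Gamma\succeq0$, define
$$F(\Gamma)=\sum_{J\subseteq[1:n]}\sqrt{\det\Gamma_J}.$$
This is the Wills functional, that is, the sum of the intrinsic volumes, of $\Gamma^{1/2}[0,1]^n$. For $T=\operatorname{diag}(t_1,\dots,t_n)\succ0$, put
$$d(T)=\det(I_n+T^{-1}\Gamma),\qquad \ell_a(T)=[\Gamma(T+\Gamma)^{-1}]_{aa},$$
and let
$$\Psi(\Gamma)=\inf_T\{\log d(T)+\operatorname{tr}T\}.\tag{2}$$
The program (2) is convex in the variables $\log t_a$. The next proposition is proved in Appendix B.

**Proposition 2.** *The following hold.*

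1. *$F$ is nondecreasing for $\preceq$, and*
$$1+\sum_a\sqrt{\Gamma_{aa}}\le F(\Gamma)\le\prod_a\big(1+\sqrt{\Gamma_{aa}}\big),\qquad 1\le\frac{F(\Gamma)}{\det(I_n+\Gamma)^{1/2}}\le2^{n/2}.$$
2. *$\sum_a\ell_a(T)\le\log d(T)$. If $\ell_a(T)\le t_a$ for all $a$, then $\log d(T)\le2\log F(\Gamma)$.*
3. *If $\Gamma$ has positive diagonal, then (2) has a minimizer, and it satisfies $t_a=\ell_a(T)\le1$.*
4. *$2\log F(\Gamma)\le\Psi(\Gamma)\le4\log F(\Gamma)$. For $0<\varepsilon\le1$, we have $\log F(\varepsilon^2\Gamma)\ge\frac\varepsilon2\log F(\Gamma)$.*

## IV. Main Results and Discussion

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $K$, and define
$$\Phi=\log F(n^2\Sigma)=\log\sum_{J\subseteq[1:n]}n^{|J|}\sqrt{\det\Sigma_J},\qquad D=\frac12\sum_{i=1}^n\log\Big(1+\frac{n^2\lambda_i}{1+\lambda_i}\Big).$$

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $n\ge2$ and $K\succeq0$,*
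$$e^{-8\Phi}\le P_{\rm lin}\le P_c\le e^{-c\Phi}.$$

**Theorem 2.** *For all $n\ge2$ and $K\succeq0$,*
$$e^{-D-4n}\le P_{\rm lin}\le P_c\le e^{-D+4n}.$$

**Remark 1.** If $D/n\to\infty$, then $\log(1/P_c)=(1+o(1))D$, whatever the eigenvectors are. For instance, if $\lambda_i=n^{-2\alpha_i}$ with $\alpha_i\ge0$, then
$$\log(1/P_c)=\sum_i\max\{1-\alpha_i,0\}\log n+O(n).$$
If all $\lambda_i\ge n^{-2}$, Theorem 2 reads $P_c=e^{I(\mathbf X;\mathbf Y)+O(n)}/n!$, where $I(\mathbf X;\mathbf Y)$ is the mutual information.

### A. When Is Recovery Possible?

**Proposition 3.** *Let $S=n\sum_a\sqrt{\Sigma_{aa}}$. Then $1-P_c\asymp\min\{1,S\}$. Along any sequence of dimensions and covariance matrices, $P_c\to1$ if and only if $S\to0$, and $P_c\to0$ if and only if $S\to\infty$.*

*Proof.* Proposition 2 gives $\log(1+S)\le\Phi\le S$. Hence $e^{-8S}\le P_c\le(1+S)^{-c}$. ∎

### B. The Best and the Worst Eigenvectors

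Write $\Sigma=\sum_{j=1}^{n-1}\sigma_j^2\mathbf q_j\mathbf q_j^T$, where $\sigma_j\in[0,1)$ and the $\mathbf q_j$ form an orthonormal basis of $\mathcal W$. Every such matrix arises from $K=\Sigma(I_n-\Sigma)^{-1}$, whose spectrum depends only on the $\sigma_j$. Define
$$E_-=\sum_j\log(1+n\sigma_j),\qquad E_+=\inf_{t>0}\Big\{nt+\sum_j\log\Big(1+\frac{n^2\sigma_j^2}{t}\Big)\Big\}.$$
The next two propositions are proved in Appendix C.

**Proposition 4.** *For every basis, $cE_-\le\log(1/P_c)\le CE_+$. Both bounds are attained up to constants:*

- *$\log(1/P_c)\asymp E_-$ for the Helmert basis $\mathbf q_j=(1,\dots,1,-j,0,\dots,0)^T/\sqrt{j^2+j}$, with $j$ leading ones;*
- *$\log(1/P_c)\asymp E_+$ for the cosine basis $(\mathbf q_j)_a=\sqrt{2/n}\,\cos\big(\pi j(a-\frac12)/n\big)$.*

**Remark 2.** Let $\sigma_1=n^{-5/4}$, and let all other $\sigma_j$ vanish. Then $E_-\le n^{-1/4}$, whereas $E_+=\inf_{x>0}\{x+\log(1+\sqrt n/x)\}\to\infty$. Thus $P_c\to1$ for one basis and $P_c\to0$ for the other, with identical noise spectra.

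**Remark 3.** Let $k=\lfloor\delta n\rfloor$ of the $\sigma_j^2$ equal $k/n^3$, and let the others vanish. Then $E_-\le k\sqrt\delta$, whereas $E_+=k\inf_{x>0}\{x+\log(1+1/x)\}\ge k\log2$. For a small absolute $\delta$ and large $n$, the two values of $\log P_c$ differ by at least $cn$. Hence no function of the spectrum approximates $\log P_c$ uniformly within $o(n)$.

### C. Memoryless Noise

For $n>2$, independent noise with unequal positive variances lies outside the linear regime [1, Proposition 4]. Its exponent is nevertheless explicit.

**Proposition 5.** *If $K=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, then*
$$\log(1/P_c)\asymp\sum_a\log\Big(1+n\sqrt{\lambda_a/(1+\lambda_a)}\Big).$$

### D. Discussion on Possible Extensions

The two constants in Theorem 1 do not match, and we have not optimized them. Theorem 2 gives the leading constant when $\Phi/n\to\infty$, but we do not determine it when $\Phi=O(n)$.

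Our decoder whitens the posterior mean before sorting it. When $K\preceq I_n$, sorting the posterior mean itself, as in [1], succeeds with probability at least $e^{-10\Phi}$ (Remark 4). We do not know whether a bound of this form holds for that decoder and every $K$.

## V. Proof of Theorems 1 and 2

We first derive a formula for the probability that a perturbation preserves the ordering, and use it to prove both lower bounds. We then prove the two upper bounds.

On $\mathcal W$, the matrix $\Sigma$ is a compression of $K(I_n+K)^{-1}$. Eigenvalue interlacing therefore gives
$$0\le D-\tfrac12\log\det(I_n+n^2\Sigma)\le\tfrac12\log(1+n^2)\le0.41n.\tag{3}$$
Part 1 of Proposition 2, together with $x\le\log(1+4x)$ on $[0,1]$, then yields
$$\Phi\le D+0.35n,\qquad \operatorname{tr}\Sigma\le\min\{n,2\Phi\}.\tag{4}$$

### A. Opening the Gaps

For $\mathbf v\in\mathcal W$, the vectors $\mathbf v+\mathbf z$ and $\mathbf v-\mathbf z$ have the same strict ordering exactly when $\mathbf v$ belongs to
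$$\mathcal A(\mathbf z)=\{\mathbf v\in\mathcal W:|v_a-v_b|>|z_a-z_b|\text{ for all }a\ne b\}.$$
Thus $Q(B)=\Pr(\mathbf V\in\mathcal A(\mathbf Z))$. We describe this set by the classical change of variables for hard rods on a line.

Put $\Delta_i^\pi(\mathbf z)=|z_{\pi_{i+1}}-z_{\pi_i}|$. Let $\pi$ be the ordering of $\mathbf G$, and define $\mathbf w\in\mathcal W$ by $w_{\pi_{i+1}}-w_{\pi_i}=\Delta_i^\pi(\mathbf z)$. Let $\varphi$ be the density of $\mathbf G$ on $\mathcal W$.

**Lemma 1.** *For every density $f$ on $\mathcal W$,*
$$\int_{\mathcal A(\mathbf z)}f=\mathbb E\,\frac{f(\mathbf G+\mathbf w)}{\varphi(\mathbf G)}.\tag{5}$$
*Moreover, $\|\mathbf w\|^2\le n\|\mathbf z\|_1^2$ and*
$$\frac{\|\mathbf G\|_1}{2n}\sum_{i=1}^{n-1}\min\{i,n-i\}\,\Delta_i^\pi(\mathbf z)\le\mathbf G^T\mathbf w\le\|\mathbf G\|_1\|\mathbf z\|_1.\tag{6}$$

*Proof.* Within $\mathcal H_\pi$, the constraints on consecutive coordinates imply all the others by the triangle inequality. Hence $\mathcal A(\mathbf z)\cap\mathcal H_\pi$ is the translate by $\mathbf w$ of the relative interior of $\mathcal W\cap\mathcal H_\pi$. Summing over $\pi$ proves (5).

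The entries of $\mathbf w$ have mean zero and range $\sum_i\Delta_i^\pi(\mathbf z)\le2\|\mathbf z\|_1$. This gives the bound on $\|\mathbf w\|^2$.

Summation by parts gives $\mathbf G^T\mathbf w=\sum_i\tau_i\Delta_i^\pi(\mathbf z)$, where $\tau_i=\sum_{j>i}G_{\pi_j}$. The sequence $\tau_i$ is concave, vanishes at $0$ and $n$, and has maximum $\|\mathbf G\|_1/2$. Both sides of (6) follow. ∎

### B. Proof of the Lower Bounds

Suppose that $0\preceq B\preceq\Pi/2$ and $B\preceq\Sigma$. Let $f$ be the density of $\mathbf V$. Then
$$\begin{aligned}\log\frac{f(\mathbf G+\mathbf w)}{\varphi(\mathbf G)}&\overset{(a)}\ge-\mathbf G^T\mathbf w-\tfrac12\|\mathbf w\|^2-(\mathbf G+\mathbf w)^TB(\mathbf G+\mathbf w)\\&\overset{(b)}\ge-\mathbf G^T\mathbf w-\tfrac32\|\mathbf w\|^2-2\mathbf G^TB\mathbf G,\end{aligned}$$
where (a) uses $\det(I_n-B)\le1$ and $(I_n-B)^{-1}\preceq I_n+2B$, and (b) uses $0\preceq B\preceq I_n/2$. Since $\mathbb E\|\mathbf G\|_1\le n$, Lemma 1 and Jensen's inequality give
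$$Q(B)\ge e^{-2\operatorname{tr}B}\,\mathbb E\exp\Big(-\|\mathbf U\|_1-\frac3{2n}\|\mathbf U\|_1^2\Big),\tag{7}$$
where $\mathbf U=n\mathbf Z\sim\mathcal N(\mathbf 0,\Gamma)$ and $\Gamma=n^2B$.

Delete the coordinates of $\mathbf U$ that vanish identically. Let $T$ minimize (2), and put $\kappa=\operatorname{tr}T$. Since $\Gamma\preceq n^2\Sigma$, Proposition 2 gives
$$\log d(T)\le2\Phi,\qquad\kappa\le\min\{n,2\Phi\}.$$

Multiply the integrand in (7) by $e^{-\mathbf U^TT^{-1}\mathbf U/2}\le1$. By (1), this factor has mean $d(T)^{-1/2}$. The law of $\mathbf U$ reweighted by it is centered Gaussian with covariance $\Gamma(T+\Gamma)^{-1}T$, whose diagonal entries are $\ell_a(T)t_a=t_a^2$. Under the reweighted law, $\mathbb E\|\mathbf U\|_1\le\kappa$ and $\mathbb E\|\mathbf U\|_1^2\le\kappa^2\le n\kappa$. A second application of Jensen's inequality yields
$$Q(B)\ge\exp\big(-\Phi-\tfrac52\min\{n,2\Phi\}-2\operatorname{tr}B\big).\tag{8}$$

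Take $B=\Sigma/2$. By (4), the right side is at least $e^{-8\Phi}$ and at least $e^{-D-4n}$. Proposition 1 now gives both lower bounds.

**Remark 4.** If $K\preceq I_n$, we may take $B=\Sigma$, $\mathbf V=\mathbf M$ and $\mathbf Z=\mathbf G-\mathbf M$. When $\mathbf V\pm\mathbf Z$ share an ordering, their midpoint $\mathbf M$ shares it too. By (8) and (4), sorting $\mathbf M$ succeeds with probability at least $e^{-10\Phi}$.

### C. Proof of the Upper Bound in Theorem 2

Rounding preserves weak inequalities. Thus, if $\mathbf G\in\mathcal H_\pi$, some $\mathbf k\in\mathbb Z^n\cap\mathcal H_\pi$ satisfies $\|n\mathbf G-\mathbf k\|^2\le n/4$. With all sums taken over $\mathbb Z^n\cap\mathcal H_\pi$, we obtain
$$\begin{aligned}\Pr(\mathbf X\in\mathcal H_\pi\mid\mathbf Y)&\le e^{n/8}\sum_{\mathbf k}\mathbb E\big[e^{-\|n\mathbf G-\mathbf k\|^2/2}\mid\mathbf Y\big]\\&\overset{(a)}\le\frac{e^{n/8}}{\det(I_n+n^2\Sigma)^{1/2}}\sum_{\mathbf k}e^{-\|\mathbf k/n-\mathbf M\|^2/4}\\&\overset{(b)}\le\frac{e^{n/8+\|\mathbf M\|^2/4}}{\det(I_n+n^2\Sigma)^{1/2}}\sum_{\mathbf k}e^{-\|\mathbf k\|^2/(8n^2)},\end{aligned}$$
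where (a) uses (1) and $I_n+n^2\Sigma\preceq2n^2I_n$, and (b) uses $\|\mathbf x\|^2\le2\|\mathbf x-\mathbf M\|^2+2\|\mathbf M\|^2$.

The points of $\mathbb Z^n\cap\mathcal H_\pi$ correspond to multisets of $n$ integers. The last sum is therefore the coefficient of $s^n$ in $\prod_{j\in\mathbb Z}(1-sx_j)^{-1}$, where $x_j=e^{-j^2/(8n^2)}$. We have $\sum_jx_j\le1+\sqrt{8\pi}\,n\le5.52n$, and $(1-x/4)^{-1}\le(4/3)^x$ on $[0,1]$. Evaluating at $s=1/4$ bounds the coefficient by $4^n(4/3)^{5.52n}\le e^{3n}$.

This bound does not depend on $\pi$. Since $\mathbf M$ has covariance at most $I_n$, we also have $\mathbb Ee^{\|\mathbf M\|^2/4}\le2^{n/2}$. Using (3), we conclude that
$$\log P_c\le-D+\big(0.41+\tfrac18+\tfrac12\log2+3\big)n\le-D+4n.$$
This completes the proof of Theorem 2. ∎

### D. Proof of the Upper Bound in Theorem 1

Define
$$h(\mathbf u)=\Pr(\mathbf G\in\mathcal A(\mathbf u/n)),\qquad\rho(\mathbf u)=\sum_a\log(1+|u_a|).$$
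The function $\rho$ is subadditive. We show that the perturbations with a nonnegligible chance of preserving the ordering lie in a small number of $\rho$-balls, and that each ball has small Gaussian measure. The following three lemmas are proved in Appendices D, E and F.

**Lemma 2.** *Let $m$ be an entry of $\mathbf u$ that is a median of its entries. Let $r_1\ge\dots\ge r_n=0$ be the numbers $|u_a-m|$ in decreasing order. For an absolute constant $c_1\in(0,1]$,*
$$h(\mathbf u)\le\exp\Big(-c_1\sum_{j=1}^n\log\big(1+\min\{r_j,n/j\}\big)\Big).$$

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. For each $L\in[1,n]$, there is a set $\mathcal C_L\subset\mathbb R^n$ of at most $e^{C_1L}$ points such that every $\mathbf u\in\mathcal W$ with $h(\mathbf u)\ge e^{-L}$ satisfies $\rho(\mathbf u-\mathbf p)\le C_1L$ for some $\mathbf p\in\mathcal C_L$.*

**Lemma 4.** *If $\mathbf U\sim\mathcal N(\mathbf 0,\Gamma)$ and $\mathbf p\in\mathbb R^n$, then $\mathbb Ee^{-2\rho(\mathbf U-\mathbf p)}\le1/F(\Gamma)$.*

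The size and radius in Lemma 3 do not grow with $n$ for fixed $L$. This is what makes the constant in Theorem 1 independent of the dimension.

**Lemma 5.** *Let $\mathbf U\sim\mathcal N(\mathbf 0,\Gamma)$ with $\Gamma\mathbf 1=\mathbf 0$. For an absolute constant $c_2>0$,*
$$\mathbb Eh(\mathbf U)\le\exp\big(-c_2\min\{\log F(\Gamma),n\}\big).$$

*Proof.* Put $L=\min\{\log F(\Gamma),n\}/(3C_1+1)$.

Suppose first that $L\ge2$. By Lemma 4 and Markov's inequality, each ball in Lemma 3 has probability at most $e^{2C_1L}/F(\Gamma)$. Hence
$$\mathbb Eh(\mathbf U)\le e^{-L}+e^{3C_1L}/F(\Gamma)\le2e^{-L}\le e^{-L/2}.$$

If $L<2$, it suffices to prove $1-\mathbb Eh(\mathbf U)\ge c\min\{1,\log F(\Gamma)\}$. For $\mathbf u\in\mathcal W$ we have $n|m|\le\sum_jr_j$, and so $\|\mathbf u\|_1\le2\sum_jr_j$. Since $n/j\ge1$, Lemma 2 gives
$$1-h(\mathbf u)\ge c\min\{1,\|\mathbf u\|_1\}.$$
Let $s=\sum_a\sqrt{\Gamma_{aa}}\ge\log F(\Gamma)$. Then $\mathbb E\|\mathbf U\|_1=\sqrt{2/\pi}\,s$ and $\mathbb E\|\mathbf U\|_1^2\le s^2$. By the Paley–Zygmund inequality, $\|\mathbf U\|_1\ge s/\sqrt{2\pi}$ with probability at least $1/(2\pi)$. The claim follows. ∎

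We can now finish the proof. If $\Phi\ge9n$, then Theorem 2 and (4) give $\log(1/P_c)\ge\Phi-4.35n\ge\Phi/2$.

Otherwise, put $\varepsilon=\min\{1/5,c_2/8\}$ and let $\mathbf U\sim\mathcal N(\mathbf 0,\varepsilon^2n^2\Sigma)$. Then
$$P_c^2\overset{(a)}\le Q(\varepsilon^2\Sigma)\overset{(b)}\le e^{\varepsilon^2\operatorname{tr}\Sigma}\,\mathbb Eh(\mathbf U)\overset{(c)}\le e^{2\varepsilon^2\Phi-c_2\varepsilon\Phi/2}\le e^{-c_2\varepsilon\Phi/4}.$$
Here (a) is Proposition 1. Step (b) holds because the density of $\mathbf V$ is at most $\det(I_n-B)^{-1/2}\varphi\le e^{\operatorname{tr}B}\varphi$. Step (c) uses (4), Lemma 5, part 4 of Proposition 2, and $\varepsilon\Phi/2\le n$. This completes the proof of Theorem 1. ∎

## VI. Conclusion

The noise spectrum determines the probability of recovering the data permutation up to a factor $e^{O(n)}$, and in general no more precisely. Within that factor, the eigenvectors can decide between reliable recovery and failure with high probability. Their effect on the exponent is captured, up to absolute constants, by the principal minors of the matrix whose isotropy defines the linear regime.

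## Appendix A: Proof of Proposition 1

The vectors $\mathbf V\pm\mathbf Z$ are standard Gaussian on $\mathcal W$, with cross-covariance $\Pi-2B$. Choose an orthonormal eigenbasis of $B$ in $\mathcal W$, with eigenvalues $b_j$. Let $c_{\pi,\alpha}$ be the coefficients of the indicator of $\mathcal H_\pi$ in the associated orthonormal Hermite basis. Mehler's formula gives
$$Q(B)=\sum_\pi\sum_{\alpha\in\mathbb Z_{\ge0}^{n-1}}c_{\pi,\alpha}^2\prod_j(1-2b_j)^{\alpha_j}.$$
For a fixed eigenbasis, this is nonincreasing in each $b_j\in[0,1/2]$.

Two conditionally independent posterior samples of $\mathbf G$ have cross-covariance $\Pi-\Sigma$. Therefore
$$Q(\Sigma/2)=\mathbb E\sum_\pi\Pr(\mathbf X\in\mathcal H_\pi\mid\mathbf Y)^2\ge P_c^2.$$

Put $R=(\Pi-\Sigma)^{1/2}$. The vector $R^{-1}\mathbf M$ is standard Gaussian on $\mathcal W$ and has cross-covariance $R$ with $\mathbf G$. Thus $P_{\rm lin}=Q((\Pi-R)/2)$. This is at least $Q(\Sigma/2)$, because $1-\sqrt{1-x}\le x$ on $[0,1]$. Finally, $P_{\rm lin}\le P_c$ by optimality. ∎

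## Appendix B: Proof of Proposition 2

Principal minors are monotone on positive semidefinite matrices. The rest of part 1 follows from Hadamard's inequality, the identity $\det(I_n+\Gamma)=\sum_J\det\Gamma_J$, and Cauchy–Schwarz.

For part 2, write $t_J=\prod_{a\in J}t_a$ and $H=T^{-1/2}\Gamma T^{-1/2}$. The $\ell_a(T)$ are the diagonal entries of $H(I_n+H)^{-1}$, so they lie in $[0,1]$. Applying $x/(1+x)\le\log(1+x)$ to the eigenvalues of $H$ bounds their sum by $\log d(T)$.

Consider the random set that equals $J$ with probability $p_J=\det\Gamma_J/(t_Jd(T))$. The probability that it contains $J$ is $\det[H(I_n+H)^{-1}]_J$ [14, Theorem 2.2]. If $\ell_a(T)\le t_a$ for all $a$, Hadamard's inequality therefore gives $p_J\le t_J$. Consequently,
$$F(\Gamma)=\sqrt{d(T)}\sum_J\sqrt{p_Jt_J}\ge\sqrt{d(T)}.$$

For part 3, the bound $d(T)\ge1+\Gamma_{aa}/t_a$ shows that the objective diverges when any $t_a$ tends to $0$ or $\infty$. Hence a minimizer exists. Since $-t_a\,\partial\log d(T)/\partial t_a=\ell_a(T)$, it satisfies $t_a=\ell_a(T)$.

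For part 4, Cauchy–Schwarz gives $F(\Gamma)^2\le d(T)\prod_a(1+t_a)$ for every $T$. Thus $2\log F\le\Psi$. Deleting zero rows and columns changes neither $F$ nor $\Psi$, and parts 2 and 3 then give $\Psi\le2\log d(T)\le4\log F$ at the minimizer. Finally, substitute $\varepsilon T$ for $T$ and use $\log(1+\varepsilon x)\ge\varepsilon\log(1+x)$. This shows that $\Psi(\varepsilon^2\Gamma)\ge\varepsilon\Psi(\Gamma)$, which implies the last assertion. ∎

## Appendix C: Proof of Propositions 4 and 5

By Theorem 1, it suffices to estimate $\Phi$. Let $\Gamma=n^2\Sigma$. Complete the $\mathbf q_j$ to an orthogonal matrix $O$, and put $\nu_j=n\sigma_j$, $\nu_n=0$ and $\nu_I=\prod_{j\in I}\nu_j$. The Cauchy–Binet formula gives
$$\det\Gamma_J=\sum_{|I|=|J|}\nu_I^2(\det O_{J,I})^2.$$
For each fixed size, the array $(\det O_{J,I})^2$ is doubly stochastic. Hence
$$\sum_I\nu_I(\det O_{J,I})^2\le\sqrt{\det\Gamma_J}\le\sum_I\nu_I|\det O_{J,I}|.$$
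Expanding the determinants shows that $\sum_J|\det O_{J,I}|\le\prod_{j\in I}\|\mathbf q_j\|_1$. Summing over $J$, we get
$$\prod_j(1+\nu_j)\le F(\Gamma)\le\prod_j(1+\nu_j\|\mathbf q_j\|_1).\tag{9}$$
Thus $\Phi\ge E_-$. Taking $T=tI_n$ in (2) gives $\Phi\le E_+/2$.

The Helmert vectors satisfy $\|\mathbf q_j\|_1\le2$, so (9) gives $\Phi\le2E_-$ for that basis.

For the cosine basis we may assume $\Sigma\ne0$. Choose $t>0$ with $nt=2\sum_j\nu_j^2/(t+\nu_j^2)$. Since $(\mathbf q_j)_a^2\le2/n$, we have $\ell_a(tI_n)\le t$. Part 2 of Proposition 2 gives $\log d(tI_n)\le2\Phi$ and $nt=2\sum_a\ell_a(tI_n)\le4\Phi$. Hence $E_+\le6\Phi$, which proves Proposition 4.

For Proposition 5, put $s_a=\sqrt{\lambda_a/(1+\lambda_a)}$ and $E=\sum_a\log(1+ns_a)$. With $\mathbf e_a$ the standard basis vectors, we have $\Sigma=\sum_as_a^2(\Pi\mathbf e_a)(\Pi\mathbf e_a)^T$ and $\|\Pi\mathbf e_a\|_1\le2$. The upper bound in (9) did not use orthogonality, so $\Phi\le2E$.

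By interlacing, $E$ without its largest term is at most $E_-\le\Phi$. Since $\Sigma_{aa}\ge s_a^2/4$, that largest term is at most $2\Phi$. Therefore $E\le3\Phi$. ∎

## Appendix D: Proof of Lemma 2

By definition, $h(\mathbf u)$ is the probability that $n|X_a-X_b|>|u_a-u_b|$ for all $a\ne b$.

Attach the value $y=\min\{r_j,n/j\}$ to the index of rank $j$. One of the sets $\{a:u_a>m\}$ and $\{a:u_a<m\}$ carries at least half of $\sum\log(1+y)$. Relabel its elements as $1,\dots,k$ in order of rank. Then $y_1\ge\dots\ge y_k$ and $y_j\le n/j$. There are at least $n/2$ remaining indices $b$, and each satisfies $|u_j-u_b|\ge y_j$ for all $j\le k$.

Put
$$v_j=\sqrt{1+y_j}-1,\qquad\delta_j=\frac{v_j}{10n},\qquad\mathcal I_j=[X_j-\delta_j,X_j+\delta_j].$$
Since $\delta_j\le y_j/n$, the event defining $h$ requires every remaining $X_b$ to avoid all these intervals. Let $\chi_j$ indicate that $\mathcal I_j$ is disjoint from $\mathcal I_1,\dots,\mathcal I_{j-1}$. Let $\mu$ be the standard Gaussian measure on $\mathbb R$. Conditioning on $X_1,\dots,X_k$ gives
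$$h(\mathbf u)\le\mathbb E\prod_{j=1}^k\exp\Big(-\frac n2\chi_j\mu(\mathcal I_j)\Big).\tag{10}$$

Condition now on $X_1,\dots,X_{j-1}$. For $i<j$ we have $\delta_j\le\delta_i\le1/(10\sqrt{ni})$. Also, $(1+v_j)^2\le2n/j$. Hence
$$\Pr(\chi_j=0)\le\sum_{i<j}\frac{4\delta_i}{\sqrt{2\pi}}\le0.32\sqrt{j/n}\le\frac1{2(1+v_j)}.$$
The variable $\omega_j=\mu(\{x:|x|\ge|X_j|\})$ is uniform on $[0,1]$ and is at most $e^{-X_j^2/2}$. Therefore
$$\frac n2\mu(\mathcal I_j)\ge\frac{n\delta_j}{\sqrt{2\pi}}\,e^{-\delta_j^2/2-X_j^2/2}\ge\frac{v_j\omega_j}{26}.$$

The conditional mean of the $j$th factor in (10) is thus at most
$$\min\Big\{\frac{27}{v_j},\ 1-\frac14\big(1-e^{-v_j/104}\big)\Big\}.$$
The first bound follows by integrating over $\omega_j$ and adding $\Pr(\chi_j=0)$. The second follows from $\Pr(\chi_j=1,\ \omega_j\ge1/4)\ge1/4$.

Using the first bound for large $v_j$ and the second for bounded $v_j$, the minimum is at most $(1+v_j)^{-c}=(1+y_j)^{-c/2}$. Successive conditioning in (10) completes the proof. ∎

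## Appendix E: Proof of Lemma 3

*Step 1: A majorant for $h$.* Put $\theta=e^{-5}/16$ and $\theta_i=\theta\min\{i,n-i\}/n$, and define
$$g(\mathbf u)=\frac1{n!}\sum_\pi\prod_{i=1}^{n-1}\big(1+\theta_i\Delta_i^\pi(\mathbf u)\big)^{-2}.$$
The first $n-1$ coordinates of $\mathbf G$ have density at most $\sqrt n\,(2\pi)^{-(n-1)/2}\le1$. The formula for the volume of an $\ell_1$ ball gives
$$\Pr(\|\mathbf G\|_1\le4\theta n)\le\frac{(8\theta n)^{n-1}}{(n-1)!}\le(16e\theta)^{n-1}\le e^{-2n}.$$
Applying (5) with $f=\varphi$ and $\mathbf z=\mathbf u/n$ gives $h(\mathbf u)\le\mathbb Ee^{-\mathbf G^T\mathbf w}$. By (6), $\mathbf G^T\mathbf w$ is nonnegative, and it is at least $2\sum_i\theta_i\Delta_i^\pi(\mathbf u)$ when $\|\mathbf G\|_1>4\theta n$. The ordering of $\mathbf G$ is uniform, and $e^{-2x}\le(1+x)^{-2}$. Hence
$$h(\mathbf u)\le e^{-2n}+g(\mathbf u).\tag{11}$$

The function $g$ is unchanged by adding a multiple of $\mathbf 1$. For any $\mathbf d\in\mathbb R^n$,
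$$1+\theta_i\Delta_i^\pi(\mathbf u-\mathbf d)\le\big(1+\theta_i\Delta_i^\pi(\mathbf u)\big)(1+|d_{\pi_i}|)(1+|d_{\pi_{i+1}}|).$$
Each index lies on at most two edges of the path $\pi_1,\dots,\pi_n$. Therefore
$$g(\mathbf u-\mathbf d)\ge e^{-4\rho(\mathbf d)}g(\mathbf u).\tag{12}$$

*Step 2: A lattice sum.* Let $J$ have size $s$ with $1\le s<n$, and let $\mathbb Z^J$ denote the integer vectors supported in $J$. We claim that
$$\sum_{\mathbf k\in\mathbb Z^J}g(\mathbf k)\le\Big(\frac{6en}{\theta s}\Big)^s.\tag{13}$$
Fix $\pi$, and root the path at an index outside $J$. Assign to each $a\in J$ the edge leading from $a$ towards the root. These $s$ edges are distinct. Discard the factors of all other edges.

Now sum over the variables $k_a$ in order of decreasing distance from the root. An assigned edge $i$ contributes
$$\sum_{k\in\mathbb Z}(1+\theta_i|k|)^{-2}\le3/\theta_i.$$
Each value of $\min\{i,n-i\}$ occurs at most twice. Its product over $s$ distinct edges is therefore at least $s!/2^s\ge(s/2e)^s$. This proves (13).

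*Step 3: The cover.* Let $\mathbf u\in\mathcal W$ satisfy $h(\mathbf u)\ge e^{-L}$, and put $L'=L/c_1\ge L$. In the notation of Lemma 2, let $s$ be the largest $j$ with $r_j\ge n/j$, or $s=0$ if there is none. Since $r_n=0$, we have $s<n$. For $j\le s$ we have $\min\{r_j,n/j\}\ge n/s$, so Lemma 2 gives
$$s\log(1+n/s)+\sum_{j>s}\log(1+r_j)\le L',\tag{14}$$
where the first term is zero if $s=0$.

Let $J$ consist of the indices of rank at most $s$. Define $\mathbf k\in\mathbb Z^J$ by rounding $u_a-m$ to a nearest integer for $a\in J$, and put $\mathbf d=\mathbf u-m\mathbf 1-\mathbf k$. By (14), $\rho(\mathbf d)\le L'$. Since $1\le L\le n$, (11) gives $g(\mathbf u)\ge e^{-2L}$. Then (12) gives $g(\mathbf k)\ge e^{-6L'}$.

By (13), the number of vectors $\mathbf k$ that can arise for a given $s\ge1$ is at most
$$\Big(\frac{en}{s}\Big)^s e^{6L'}\Big(\frac{6en}{\theta s}\Big)^s.$$
By (14), $s\le L'/\log2$ and $s\log(n/s)\le L'$. Summing over $s$, and including $\mathbf k=\mathbf 0$, leaves at most $e^{CL}$ possible vectors.

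It remains to discretize $m$. Since $\mathbf 1^T\mathbf u=0$,
$$|nm+\mathbf 1^T\mathbf k|\le\|\mathbf d\|_1\le e^{\rho(\mathbf d)}\le e^{L'}.$$
Given $\mathbf k$, the integer $\lfloor nm\rfloor$ thus has at most $2e^{L'}+2$ possible values. Let $\mathcal C_L$ consist of all resulting points $\mathbf p=\mathbf k+n^{-1}\lfloor nm\rfloor\mathbf 1$. Then $|\mathcal C_L|\le e^{CL}$, and the point associated with $\mathbf u$ satisfies
$$\rho(\mathbf u-\mathbf p)\le\rho(\mathbf d)+n\log(1+1/n)\le L'+1.\qquad∎$$

## Appendix F: Proof of Lemma 4

Let $\xi$ be standard normal. The identities
$$e^{-|x|}=\mathbb Ee^{-x^2/(2\xi^2)},\qquad(1+|x|)^{-2}=\int_0^\infty te^{-t}e^{-t|x|}\,dt$$
show that $(1+|x|)^{-2}=\mathbb Ee^{-Ax^2/2}$ for some positive random variable $A$. For $\alpha>0$ and $\beta\ge0$,
$$\mathbb E(\alpha^2+A\beta^2)^{-1/2}\overset{(a)}=\frac1\alpha\,\mathbb E\Big(1+\frac\beta\alpha|\xi|\Big)^{-2}\overset{(b)}\le\frac1\alpha\int_0^1\Big(1+\frac\beta\alpha x\Big)^{-2}dx=\frac1{\alpha+\beta}.\tag{15}$$
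Here (a) follows by computing $\mathbb Ee^{-A\beta^2\xi^2/(2\alpha^2)}$ in both orders, with $A$ and $\xi$ independent. Step (b) uses $\Pr(|\xi|\le x)\le x$.

Let $A_1,\dots,A_n$ be independent copies of $A$. For $0\le k\le n$, define
$$F_k=\sum_{J\subseteq[1:k]}\Big(\sum_{J'\subseteq[k+1:n]}\det\Gamma_{J\cup J'}\prod_{a\in J'}A_a\Big)^{1/2}.$$
Then $F_0=\det(I_n+\operatorname{diag}(A_1,\dots,A_n)\Gamma)^{1/2}$ and $F_n=F(\Gamma)$. The mixture representation and (1) give
$$\mathbb Ee^{-2\rho(\mathbf U-\mathbf p)}=\mathbb Ee^{-\frac12\sum_aA_a(U_a-p_a)^2}\le\mathbb EF_0^{-1}.$$

For $J\subseteq[1:k-1]$, let $\alpha_J$ and $\beta_J$ be the terms of $F_k$ indexed by $J$ and $J\cup\{k\}$. They do not depend on $A_k$, and $\alpha_\varnothing\ge1$. The triangle inequality in $\mathbb R^2$ gives
$$F_{k-1}=\sum_J(\alpha_J^2+A_k\beta_J^2)^{1/2}\ge\Big(\big(\textstyle\sum_J\alpha_J\big)^2+A_k\big(\sum_J\beta_J\big)^2\Big)^{1/2}.$$
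Applying (15) to $A_k$ yields $\mathbb EF_{k-1}^{-1}\le\mathbb EF_k^{-1}$. Iterating from $k=1$ to $n$ proves the lemma. ∎

## References

[1] M. Jeong, A. Dytso, M. Cardone, and H. V. Poor, "Recovering data permutations from noisy observations: The linear regime," arXiv:2005.07812, 2020.

[2] S. Portnoy, "Maximizing the probability of correctly ordering random variables using linear predictors," *J. Multivariate Anal.*, 1982.

[3] K. Nomakuchi and T. Sakata, "Characterization of conditional covariance and unified theory in the problem of ordering random variables," *Ann. Inst. Statist. Math.*, 1988.

[4] M. Jeong, A. Dytso, and M. Cardone, "Retrieving data permutations from noisy observations: High and low noise asymptotics," arXiv:2105.03015, 2021.

[5] M. Jeong, A. Dytso, and M. Cardone, "Retrieving data permutations from noisy observations: Asymptotics," *IEEE Trans. Inf. Theory*, 2024.

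[6] O. Zuk, L. Ein-Dor, and E. Domany, "Ranking under uncertainty," arXiv:1206.5280.

[7] J. M. Wills, "Zur Gitterpunktanzahl konvexer Mengen," *Elem. Math.*, 1973.

[8] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279, 2023.

[9] J. Mourtada, "Quantitative characterization of Gaussian small ball probabilities," arXiv:2611.17071, 2026.

[10] D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Math.*, 1978.

[11] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," in *Proc. STOC*, 2015.

[12] A. Eskenazis, P. Nayar, and T. Tkocz, "Gaussian mixtures: Entropy and geometric inequalities," *Ann. Probab.*, 2018.

[13] H. Barnum and E. Knill, "Reversing quantum dynamics with near-optimal quantum and classical fidelity," *J. Math. Phys.*, 2002.

[14] A. Kulesza and B. Taskar, "Determinantal point processes for machine learning," *Found. Trends Mach. Learn.*, 2012.
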